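# AN ELEMENTARY ANALYSIS OF ACTOR-CRITIC LEARNING WITH STATE AGGREGATION, AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main result of Baras and Borkar on actor-critic learning with aggregated states is false as stated. Its error bound fails on a two-state chain, and the iterates can cycle forever. We prove a corrected theorem, with an explicit error term, by a short argument that uses no limiting differential equation. Examples show that each correction is needed.

KEY WORDS: reinforcement learning, Markov decision processes, state aggregation, actor-critic algorithms, stochastic approximation.

## 1 INTRODUCTION

A controller that receives compressed state information knows only which cluster of states the system is in. Baras and Borkar [2] proposed an actor-critic algorithm that learns from this information along one simulation run. Their main result (Corollary 3.1, Lemma 3.3 and Corollary 3.2 of [2]) makes four assertions:

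- **(A)** The critic is bounded and tracks the aggregated value of the current policy.
- **(B)** The actor converges almost surely.
- **(C)** Its limit is $\epsilon(\beta_0)$-optimal for the aggregated model that it induces. Here $\beta_0$ bounds the actor's parameters, and $\epsilon(\beta_0)\to0$ as $\beta_0\to\infty$.
- **(D)** The limiting critic $V$ satisfies $\|V-V^*\|_\infty\le\|e\|_\infty/(1-\alpha)+\epsilon(\beta_0)$. Here $\alpha$ is the discount factor and $e_i$ is the oscillation of the value function $V^*$ on cluster $i$.

**This result cannot be proved at full strength, because (B), (C) and (D) are false under the hypotheses of [2].** We give a counterexample to each. We prove (A) as stated. With one more regularity condition on the stepsizes, we also prove the following:

- An almost sure error bound holds whether or not the iterates converge. It reduces to (D) when the critic converges and the states of each cluster share an optimal action.
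- Assertion (C) holds whenever the actor converges.
- If the aggregated model does not depend on the policy, the critic converges and (C) holds at every limit point of the actor.

The argument sketched in [2] rests on two time scale theory [4] and on the projected differential equation of Konda and Borkar [9]. The closest recent treatment, by Singh, Borkar and Moulines [12], compares the iterates with a projected differential equation on successive time blocks, using the Skorokhod map. It also yields rates, which we do not obtain. Our proof needs none of this machinery. One contraction estimate removes the noise from both iterations, and an explicit potential absorbs the projection. The only limit theorem used is that an $L^2$-bounded martingale converges a.s.

Several ingredients are borrowed. Treating Markov noise by the Poisson equation, and absorbing the tail of a noise series into the iterate, are classical devices [3], [10]. Our potential is an Itakura-Saito divergence, whose link with gradient steps in logarithmic coordinates appears in [1]. Lemma 3.4 is a discrete version of the policy improvement argument of [9], using the performance difference identity [8].

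The loss caused by sharing an action across a cluster is also known [13]. Hutter [7] bounds the error of a fixed aggregated model when the optimal action values, or $V^*$ together with the optimal action, are uniform on clusters. Our last step is a comparison of the same kind. Guan, Maity and Tsiotras [6] add an action-sharing term to the error bound, but quote (B) and (C) from [2]. Cycling under aggregation is known for other schemes, such as approximate policy iteration [11] and learning with pooled valuations [5].

Section 2 sets up the algorithm, Section 3 proves the corrected theorem, and Section 4 gives the counterexamples. The partition is fixed throughout, as in the main result of [2].

## 2 THE LEARNING PROBLEM

Let $X(n)$ be a controlled Markov chain on a finite set $S$, with controls $Z(n)$ in a set $A$ of $r$ actions. The transition probabilities are $p(j,k,a)$, the running cost is $g(j,a)$, and $\alpha\in(0,1)$. As in [2], every stationary randomized policy is assumed to give an irreducible chain. The value function satisfies

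$$V^*(j)=\min_aQ^*(j,a),\qquad Q^*(j,a)=g(j,a)+\alpha\sum_kp(j,k,a)V^*(k).$$

Partition $S$ into clusters $S_1,\dots,S_m$, and write $\sigma(j)=i$ for $j\in S_i$. Let $\|\cdot\|$ denote the max-norm and its induced matrix norm. Let $B=[-\beta_0,\beta_0]^{m\times r}$, and let $\Gamma$ clip each coordinate to $[-\beta_0,\beta_0]$. For $\beta\in B$ put

$$\psi_\beta(i,a)=e^{\beta_{ia}}/N_\beta(i),\qquad N_\beta(i)=\sum_ae^{\beta_{ia}}.$$

Fix $W(0)\in\mathbb R^m$ and $\beta(0)\in B$. The algorithm draws $Z(n)$ from $\psi_{\beta(n)}(i_n,\cdot)$, where $i_n=\sigma(X(n))$, and sets

$$\delta_n=g(X(n),Z(n))+\alpha W_{i_{n+1}}(n)-W_{i_n}(n),$$

$$W_i(n+1)=W_i(n)+a(n)I\{i_n=i\}\,\delta_n,\tag{2.1}$$

$$\beta_{ia}(n+1)=\Gamma\big(\beta_{ia}(n)-b(n)I\{i_n=i,\,Z(n)=a\}\,\delta_n\big).\tag{2.2}$$

The stepsizes $a(n),b(n)\in(0,1)$ are deterministic. Each sequence is square summable but not summable, and $a(n+1)/a(n)\to1$, $b(n)/a(n)\to0$. To these hypotheses of [2] we add

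$$b(n+1)/b(n)\to1.\tag{2.3}$$

Let $\Pi_\beta$ be the transition matrix on $S$ under $\psi_\beta$, and $\Phi_\beta$ its stationary law. Put $\phi_{\beta i}=\Phi_\beta(\cdot\mid S_i)$. The *aggregated model* at $\beta$ is

$$\hat g_\beta(i,a)=\sum_{j\in S_i}\phi_{\beta i}(j)g(j,a),\qquad \hat p_\beta(i,l,a)=\sum_{j\in S_i}\sum_{k\in S_l}\phi_{\beta i}(j)p(j,k,a).$$

Let $W^*_\beta$ be its optimal value function. Averaging $\hat g_\beta$ and $\hat p_\beta$ over $a\sim\psi_\beta(i,\cdot)$ gives a vector $g_\beta$ and a stochastic matrix $P_\beta$. Define

$$\tilde W_\beta=(I-\alpha P_\beta)^{-1}g_\beta,\qquad Q_\beta(i,a)=\hat g_\beta(i,a)+\alpha\sum_l\hat p_\beta(i,l,a)\tilde W_\beta(l),$$

and let $D_\beta(i,a)=\tilde W_\beta(i)-Q_\beta(i,a)$ be the advantage of action $a$. The number $\tilde W_\beta(i)$ is the $\psi_\beta$-average of the $Q_\beta(i,a)$, which lie between $\min g/(1-\alpha)$ and $\max g/(1-\alpha)$. Hence

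$$\sum_ae^{\beta_{ia}}D_\beta(i,a)=0,\qquad |D_\beta(i,a)|\le K:=\frac{\max g-\min g}{1-\alpha}.\tag{2.4}$$

Finally, set

$$\eta=(r-1)Ke^{-2\beta_0},\qquad \epsilon(\beta_0)=\eta/(1-\alpha).$$

## 3 CONVERGENCE ANALYSIS

Step (2.1) replaces one coordinate by a convex combination of itself and a number of the form $g(j,a)+\alpha W_l(n)$. So $\|W(n)\|\le\max\{\|W(0)\|,\max|g|/(1-\alpha)\}$. Thus $x(n)=(W(n),\beta(n))$ stays in a fixed compact box and has steps of size $O(a(n))$.

The matrix $I-\Pi_\beta+\mathbf 1\mathbf 1^T$ has an inverse $R_\beta$. Indeed, if it annihilates $v$, multiplying by $\Phi_\beta$ gives $\mathbf 1^Tv=0$. Then $v=\Pi_\beta v$, so $v$ is constant and hence zero. Since $\Phi_\beta=\mathbf 1^TR_\beta$, the quantities $R_\beta,\Phi_\beta,\tilde W_\beta,D_\beta$ are smooth in $\beta$ and so Lipschitz on $B$. By compactness, $\Phi_\beta$ is bounded away from zero there.

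For $c=a$ or $c=b$, call a sequence $\nu(n)$ *$c$-negligible* if

$$\nu(n)=\tau(n)-\tau(n+1)+c(n)\rho(n)\quad\text{with }\tau(n),\rho(n)\to0.$$

Adding a term that is $o(c(n))$ preserves this property. The *size* of such a representation is $\sup_n(\|\tau(n)\|+\|\rho(n)\|)$. Sizes matter only in Example 4.2.

**Lemma 3.1** Let $F(x,j,a,k)$ be Lipschitz in $x=(W,\beta)$. Let $\bar F(x)$ be its mean under the law $\Phi_\beta(j)\psi_\beta(\sigma(j),a)p(j,k,a)$. Then, a.s.,

$$\nu(n)=c(n)\big[F(x(n),X(n),Z(n),X(n+1))-\bar F(x(n))\big]$$

is $c$-negligible.

**Proof** We may take $F$ scalar. Let $F_1(x,j)$ be its conditional mean given $j$, and put $h(x,\cdot)=R_\beta F_1(x,\cdot)$. Then $h$ is bounded and Lipschitz. Also $\mathbf 1^Th=\Phi_\beta F_1=\bar F$, so $h-\Pi_\beta h=F_1-\bar F$. Therefore

$$M(n+1)=\nu(n)/c(n)+h(x(n),X(n+1))-h(x(n),X(n))$$

is a bounded martingale difference, and $\sum c(n)M(n+1)$ converges a.s. The required representation is

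$$\tau(n)=c(n)h(x(n),X(n))+\sum_{k\ge n}c(k)M(k+1),$$

$$\rho(n)=\frac{c(n+1)}{c(n)}\,h(x(n+1),X(n+1))-h(x(n),X(n+1)).\qquad\square$$

**Lemma 3.2** Suppose that $\nu$ is $c$-negligible and

$$z(n+1)=\Lambda_n\big[(I-c(n)L_n)z(n)+\nu(n)\big].$$

Suppose also that $\Lambda_n$ is diagonal with entries in $[0,1]$, that $\|L_n\|\le2$, and that $\|I-c(n)L_n\|\le1-\kappa c(n)$ for some $\kappa\in(0,1]$. Then $z(n)\to0$. If $z(0)=0$, then $\sup_n\|z(n)\|$ is at most $3/\kappa$ times the size of $\nu$.

**Proof** The sequence $v=z+\tau$ satisfies

$$v(n+1)=\Lambda_n\big[(I-c(n)L_n)v(n)+c(n)(L_n\tau(n)+\rho(n))\big]+(I-\Lambda_n)\tau(n+1).$$

Put $\gamma_k=(2/\kappa)\sup_{n\ge k}(\|\tau(n)\|+\|\rho(n)\|)$. Each coordinate above is a convex combination of two numbers, so for $n\ge k$,

$$(\|v(n+1)\|-\gamma_k)^+\le(1-\kappa c(n))\,(\|v(n)\|-\gamma_k)^+.$$

Since $\sum c(n)=\infty$, we get $\limsup\|v(n)\|\le\gamma_k$, and $\gamma_k\to0$. If $z(0)=0$, the same inequality gives $\|v(n)\|\le\gamma_0$ for all $n$. $\square$

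We apply this once to each iteration. Put

$$f_{ia}(\beta)=\Phi_\beta(S_i)\,\psi_\beta(i,a)\,D_\beta(i,a).$$

**Corollary 3.1** Almost surely $W(n)-\tilde W_{\beta(n)}\to0$, and there is a sequence $y(n)\in B$ with $\beta(n)-y(n)\to0$ and

$$y(n+1)=\Gamma\big(y(n)+b(n)[f(y(n))+\zeta(n)]\big),\qquad\zeta(n)\to0.\tag{3.1}$$

**Proof** The stationary mean of the update direction in (2.1) is $-L_\beta(W-\tilde W_\beta)$, where $L_\beta=\mathrm{diag}(\Phi_\beta(S_i))(I-\alpha P_\beta)$. Moreover, $\tilde W_{\beta(n)}$ has increments $O(b(n))=o(a(n))$. By Lemma 3.1, $z(n)=W(n)-\tilde W_{\beta(n)}$ satisfies

$$z(n+1)=(I-a(n)L_{\beta(n)})z(n)+\nu(n)$$

with $\nu$ $a$-negligible. The matrix here is nonnegative, with row sums $1-a(n)(1-\alpha)\Phi_{\beta(n)}(S_i)$. So Lemma 3.2 gives $z(n)\to0$.

The stationary mean of the update direction in (2.2) is $f(\beta)+O(\|W-\tilde W_\beta\|)$. Hence

$$\beta(n+1)=\Gamma\big(\beta(n)+b(n)f(\beta(n))+\nu'(n)\big)$$

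with $\nu'$ $b$-negligible. Define $y(0)=\beta(0)$ and

$$y(n+1)=\Gamma\big(y(n)+b(n)[f(\beta(n))+\beta(n)-y(n)]\big).$$

For real $s,s'$ we have $\Gamma(s)-\Gamma(s')=\lambda(s-s')$ for some $\lambda\in[0,1]$. So $z'=\beta-y$ satisfies

$$z'(n+1)=\Lambda_n\big[(1-b(n))z'(n)+\nu'(n)\big],$$

and $z'(n)\to0$ by Lemma 3.2. As $f$ is Lipschitz, (3.1) holds with $\zeta(n)=O(\|z'(n)\|)$. $\square$

The argument for the critic did not use (2.3), and it also applies when $\beta$ is held fixed. This proves (A). The rest of the section is deterministic, on a sample path where Corollary 3.1 holds.

**Lemma 3.3** For every $i$ and $a$, $\ \liminf_nD_{\beta(n)}(i,a)\le\eta$.

**Proof** Put $\theta_a=\beta_0$, and $\theta_{a'}=-\beta_0$ for $a'\ne a$. Define

$$H(y)=\sum_{a'}\big(y_{ia'}+e^{\theta_{a'}-y_{ia'}}\big).$$

Each summand is convex, with its minimum at $\theta_{a'}\in[-\beta_0,\beta_0]$. So clipping cannot increase $H$, and (3.1) gives

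$$H(y(n+1))\le H(y(n))+b(n)\,(\nabla H\cdot f)(y(n))+o(b(n)).$$

The factor $w=\Phi_y(S_i)/N_y(i)$ is bounded away from zero, and by (2.4),

$$\nabla H\cdot f=w\sum_{a'}(e^{y_{ia'}}-e^{\theta_{a'}})D_y(i,a')=-w\sum_{a'}e^{\theta_{a'}}D_y(i,a')\le-we^{\beta_0}\big(D_y(i,a)-\eta\big).$$

If the lemma failed, we would have $\liminf D_{y(n)}(i,a)>\eta$, and so $H(y(n))\to-\infty$. But $H$ is bounded on $B$. $\square$

Convergence needs a further hypothesis, such as:

**(F)** The aggregated model $(\hat g_\beta,\hat p_\beta)$ does not depend on $\beta$.

This holds when there is no aggregation, and when the actions do not affect the transitions. It also holds when each transition first selects a cluster and then draws a state from a fixed law on that cluster.

**Lemma 3.4** Under (F), $W(n)$ and $D_{\beta(n)}$ converge. So does every $\beta_{ia}(n)$ for which $\lim D_{\beta(n)}(i,a)\ne0$.

**Proof** For $\beta,\theta\in B$, (F) and (2.4) give

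$$\big[(I-\alpha P_\theta)(\tilde W_\beta-\tilde W_\theta)\big](i)=\sum_a\psi_\theta(i,a)D_\beta(i,a)=\sum_a\frac{e^{\theta_{ia}}-e^{\beta_{ia}}}{N_\theta(i)}D_\beta(i,a).\tag{3.2}$$

Let $J(\beta)=\sum_i\tilde W_\beta(i)$. Since $(I-\alpha P_\theta)^{-1}\ge I$ entrywise,

$$J(\beta)-J(\theta)=\sum_{i,a}w_\theta(i)\,(e^{\theta_{ia}}-e^{\beta_{ia}})D_\beta(i,a),\tag{3.3}$$

with weights $w_\theta(i)$ lying between two positive constants.

Let $\beta^\circ$ minimize $J$ on $B$. Fix $\delta>0$ and suppose $J(y(n))\ge J(\beta^\circ)+\delta$. By (3.3), for some $(i,a)$ the numbers $\beta^\circ_{ia}-y_{ia}(n)$ and $D_{y(n)}(i,a)$ have the same sign and are bounded away from zero, uniformly in $n$. For large $n$ this coordinate is therefore not clipped in (3.1).

Now use (3.3) with $\beta=y(n)$ and $\theta=y(n+1)$. That coordinate contributes at least $\gamma b(n)$, for some $\gamma=\gamma(\delta)>0$. Every other coordinate contributes at least $-o(b(n))$, because it moves against the sign of its advantage by at most $b(n)\|\zeta(n)\|$. So for large $n$, $J$ falls by at least $\gamma b(n)/2$ at such a step. Since $\sum b(n)=\infty$ and the increments of $J(y(n))$ vanish, $\limsup J(y(n))\le J(\beta^\circ)+\delta$.

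Thus every limit point $\beta^*$ of $\beta(n)$ minimizes $J$. Varying one coordinate in (3.3) gives

$$(e^{\theta_{ia}}-e^{\beta^*_{ia}})D_{\beta^*}(i,a)\le0\quad\text{for all }\theta\in B\text{ and all }i,a.$$

By (3.2), $\tilde W_{\beta^*}\le\tilde W_\theta$ for all $\theta\in B$. So $\tilde W_{\beta^*}$ is the same at all limit points, and by (F) so is $D_{\beta^*}$. The last display also forces $\beta^*_{ia}=\beta_0\,\mathrm{sgn}\,D_{\beta^*}(i,a)$ whenever this advantage is nonzero. $\square$

To state the theorem, define

$$e_i=\max_{j,k\in S_i}\big(V^*(k)-V^*(j)\big),\qquad d_i=\min_a\max_{j,k\in S_i}\big(Q^*(k,a)-V^*(j)\big).$$

Then $e_i\le d_i$, with equality if one action is optimal throughout $S_i$. Put $V_n(j)=W_{\sigma(j)}(n)$ and

$$\omega=\max_i\big(\limsup_nW_i(n)-\liminf_nW_i(n)\big).$$

**Theorem 3.1** The following hold almost surely.

(i) $W(n)$ is bounded and $W(n)-\tilde W_{\beta(n)}\to0$.

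(ii) For every $j\in S$,

$$-\frac{\|e\|}{1-\alpha}\le\liminf_n\big(V_n(j)-V^*(j)\big)\le\limsup_n\big(V_n(j)-V^*(j)\big)\le\frac{\|d\|+\omega}{1-\alpha}+\epsilon(\beta_0).$$

(iii) If $\beta(n)$ converges, or if (F) holds, then $V_n$ has a limit $V$, and

$$\|V-V^*\|\le\frac{\|d\|}{1-\alpha}+\epsilon(\beta_0).$$

In either case, every limit point $\beta^*$ of $\beta(n)$ satisfies $W^*_{\beta^*}\le\tilde W_{\beta^*}\le W^*_{\beta^*}+\epsilon(\beta_0)$.

**Proof** Part (i) was shown above. For (ii), the definitions give

$$Q_\beta(i,a)=\sum_{k\in S_i}\phi_{\beta i}(k)\Big[Q^*(k,a)+\alpha\sum_{k'}p(k,k',a)\big(\tilde W_\beta(\sigma(k'))-V^*(k')\big)\Big].\tag{3.4}$$

Fix $\beta$ and let $\Delta=\max_j(V^*(j)-\tilde W_\beta(\sigma(j)))$. For $j\in S_i$, (3.4) yields

$$\tilde W_\beta(i)\ge\min_aQ_\beta(i,a)\ge V^*(j)-e_i-\alpha\Delta.$$

So $\Delta\le\|e\|+\alpha\Delta$, and the lower bound follows from (i).

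Next let $\Delta'=\max_j\limsup_n(V_n(j)-V^*(j))$. Take $j\in S_i$ and an action $a$ attaining $d_i$. By (i), Lemma 3.3 and (3.4),

$$\liminf_nW_i(n)\le\eta+\limsup_nQ_{\beta(n)}(i,a)\le\eta+V^*(j)+d_i+\alpha\Delta'.$$

So $\Delta'\le\omega+\eta+\|d\|+\alpha\Delta'$, which is the upper bound.

In both cases of (iii), $W(n)$ and $D_{\beta(n)}$ converge. Thus $\omega=0$, and (ii) gives the bound on $V$. Lemma 3.3 gives $D_{\beta^*}\le\eta$. In terms of the dynamic programming operator $T$ of the aggregated model at $\beta^*$, this and (2.4) say that

$$\tilde W_{\beta^*}-\eta\le T\tilde W_{\beta^*}\le\tilde W_{\beta^*}.$$

The operator $T$ is monotone, and $T(W-s\mathbf 1)=TW-\alpha s\mathbf 1$. Iterating it gives $\tilde W_{\beta^*}-\eta/(1-\alpha)\le W^*_{\beta^*}\le\tilde W_{\beta^*}$. $\square$

## 4 COUNTEREXAMPLES

All three examples satisfy every hypothesis of [2].

**Example 4.1 ($d$ cannot be replaced by $e$).** Let $S=A=\{1,\dots,r\}$ with $r\ge2$, and use a single cluster. Put $p(j,k,a)=1/r$ and $g(j,a)=I\{j\ne a\}$. Then $V^*=0$, $e=0$ and $d=1$. Every action has aggregated cost $1-1/r$, so

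$$\tilde W_\beta=W^*_\beta=\frac{1-1/r}{1-\alpha}\qquad\text{for all }\beta\text{ and }\beta_0.$$

Assertion (D) would bound this constant by a quantity tending to zero as $\beta_0\to\infty$. So Corollary 3.2 of [2] is false, and so is Lemma 3.4 of [2], which would give $W^*_\beta=0$. Letting $r\to\infty$ shows that the coefficient of $\|d\|$ in Theorem 3.1 is best possible.

The source of the error is the appeal to [14]. There the minimum over actions is taken at each state before averaging over the cluster, whereas $W^*_\beta$ averages first.

**Example 4.2 (the iterates can cycle, and $\omega$ cannot be dropped).** Let $A=\{\pm1\}$, $\alpha=1/1000$, and fix any $\beta_0\ge1$. The eight states are the triples $(i,l,\xi)\in\{1,2\}^2\times\{\pm1\}$, and $i$ is the cluster. Action $a$ takes $(i,l,\xi)$ to $(i',i,\xi')$. Here $i'$ is uniform and, independently, $\xi'=a$ with probability $3/4$. Under any policy, every state can be reached in two steps. The cost is

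$$g((i,l,\xi),a)=-4U_{il}\,\xi\,(1+a),\qquad U=\begin{pmatrix}3&4\\-4&3\end{pmatrix}.$$

Let $t_i=\tanh\frac12(\beta_{i,+}-\beta_{i,-})$ be the mean action in cluster $i$, and put $u=Ut$. In stationarity $i$ is independent of $(l,\xi)$, both $i$ and $l$ are uniform, and $E[\xi\mid l]=t_l/2$. Hence $\hat p_\beta=1/2$ and $\hat g_\beta(i,a)=-(1+a)u_i$. It follows that $D_\beta(i,a)=(a-t_i)u_i$ and

$$f_{i,\pm}=\pm\tfrac14(1-t_i^2)u_i.$$

Take $a(n)=(n+n_0)^{-2/3}$, $b(n)=(n+n_0)^{-1}$, $\beta_{ia}(0)=a$ and $W(0)=\tilde W_{\beta(0)}$. Let $t(n)$ be the value of $t$ at the point $y(n)$ of (3.1), and let $|\cdot|$ be the Euclidean norm.

*Step 1: the perturbation is uniformly small.* The bounds on $h$ and $M$ in Lemma 3.1 do not depend on $n_0$. By Doob's $L^2$ inequality, the supremum of the martingale tails there has second moment $O(\sum c(n)^2)$. So the sizes in that lemma tend to zero in probability as $n_0\to\infty$. Also $\sup_n b(n)/a(n)\to0$.

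In the proof of Corollary 3.1 we now have $z(0)=0$ and $z'(0)=0$. Apply the last assertion of Lemma 3.2 first to $z$ and then to $z'$. For each $\delta>0$, it shows that

$$\sup_n\big(\|\zeta(n)\|+b(n)\big)\le\delta$$

with probability tending to one as $n_0\to\infty$. We work on this event, with $\delta$ small.

*Step 2: $|t(n)|\ge1/8$ for all $n$.* Suppose $|t(n)|\le1/4$. If $|f_{i,+}|>\delta$, then $y_{i,+}$ and $y_{i,-}$ are pushed in opposite directions. At most one of them is clipped, since otherwise a step of size $O(\delta)$ would produce $|t_i(n+1)|=\tanh\beta_0>3/4$. Their difference therefore changes by $b(n)[\lambda_if_{i,+}+O(\delta)]$ with $\lambda_i\in[1,2]$. If $|f_{i,+}|\le\delta$, the same holds with $\lambda_i=1$. Consequently

$$t_i(n+1)-t_i(n)=b(n)\big[w_iu_i/8+O(\delta)\big],\qquad w_i=\lambda_i(1-t_i^2)^2\in[7/8,\,2].$$

Moreover,

$$\sum_iw_it_iu_i=3(w_1t_1^2+w_2t_2^2)+4(w_1-w_2)t_1t_2\ge\Big(\frac{21}8-\frac{18}8\Big)|t|^2.$$

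For small $\delta$, $|t|$ thus increases whenever it lies in $[1/8,1/4]$, and every step is shorter than $1/8$. Since $|t(0)|>1/4$, the claim follows by induction.

*Step 3: $t(n)$ winds round the origin forever.* At a late sign change of $t_1$ we have $t_1=o(1)$, $|t_2|\ge1/8-o(1)$ and $u_1=4t_2+o(1)$. As $\zeta(n)\to0$, the change is in the direction of $\mathrm{sgn}\,t_2$. Likewise, late sign changes of $t_2$ are in the direction of $-\mathrm{sgn}\,t_1$. So all late changes of quadrant are clockwise.

Suppose $t(n)$ eventually stayed in the closed first quadrant. There $u_1\ge3/8$, so $y_{1,\pm}$ would reach $\pm\beta_0$ and remain there. Then $u_2=3t_2-4\tanh\beta_0\le-\tanh\beta_0$, which drives $t_2$ below zero, a contradiction. The other quadrants are excluded in the same way, since $U$ commutes with quarter turns. Together with Step 2, this shows that $\beta(n)$ does not converge, so (B) is false.

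*Step 4: the critic.* Since $|g|\le32$, $\tilde W_\beta(1)$ differs from $-(1+t_1)u_1$ by at most $32\alpha/(1-\alpha)<0.04$. At the two kinds of sign change of $t_1$ we have, respectively, $u_1\le-1/2+o(1)$ and $u_1\ge1/2-o(1)$. Hence

$$\limsup_nW_1(n)\ge0.46,\qquad\liminf_nW_1(n)\le-0.46.$$

Action $-1$ costs nothing, so $-32/(1-\alpha)\le V^*\le Q^*(\cdot,-1)\le0$. This gives $\|d\|/(1-\alpha)\le32/(1-\alpha)^2<32.07$. The state $j=(1,2,+1)$ has $V^*(j)\le-32$. Therefore

$$\limsup_n\big(V_n(j)-V^*(j)\big)\ge32.46>\frac{\|d\|}{1-\alpha}+\frac13 .$$

As $\beta_0\ge1$ was arbitrary, Theorem 3.1(ii) would be false without $\omega$.

**Example 4.3 (condition (2.3) cannot be omitted).** Let $S=A=\{1,2\}$, with a single cluster. The chain starts at state 1 and alternates between the two states, whatever the action. Put $g(2,2)=1$ and let all other costs be zero. Then $V^*=0$, $W^*_\beta=0$ and $d=0$. Take $a(n)=(n+2)^{-2/3}$. Let $b(n)=(n+2)^{-1}$ for even $n$ and $b(n)=(n+2)^{-2}$ for odd $n$.

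By (A), $W(n)$ tracks $\tilde W_{\beta(n)}=\psi_{\beta(n)}(1,2)/(2(1-\alpha))$, which is bounded away from zero. At even times, the parameter of the chosen action is pushed by $b(n)(1-\alpha)W(n)$, which is eventually at least a positive multiple of $b(n)$. The moves at odd times are summable. Each action has conditional probability bounded below, so martingale convergence gives $\sum_{n\text{ even}}b(n)I\{Z(n)=a\}=\infty$ a.s.

Both parameters therefore converge to $\beta_0$, and $\tilde W_{\beta^*}=1/(4(1-\alpha))$ for every $\beta_0$. So (C) fails even though the iterates converge.

In conclusion, the tracking result of [2] and the lower half of its error bound survive. The upper half must account both for the sharing of actions within a cluster and for possible oscillation. In particular, clustering on $V^*$ alone does not control the error of this algorithm: the partition must also respect the optimal actions, as measured by $d$.
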